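# Extracting a largest regular part from a noisy singular pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small errors in the data can hide eigenvalues of a singular pencil from the staircase algorithm, and can make fake eigenvalues look genuine to methods based on rank completion. We give a randomized algorithm that does not underestimate their number. Given a pencil, a normal rank $r$, and a noise level $\varepsilon$, it computes a nearby pencil of normal rank $r$ whose regular part is at least as large as that of every pencil of normal rank $r$ within distance $\varepsilon$. If there is at most one singular block on each side, no further hypothesis is needed. Up to a polynomial in the size, the backward error is then $\varepsilon^{1/3}$, and $\varepsilon^{1/2}$ if $r$ equals the number of rows or columns. With more singular blocks the bound has an additional term, which is small unless the pencil nearly loses two ranks on a sizable part of the Riemann sphere. The cost is polynomial in exact arithmetic. As an application we obtain, for any number of complex binary forms of the same degree, an approximate common divisor of at least the optimal degree, with a square-root bound on the error.

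## 1. Introduction

We consider a $p\times n$ matrix pencil $P=A-\lambda B$ that is known to lie within distance $\varepsilon$ of a singular pencil $P_0$ of normal rank $r$. The task is to extract a regular part, to which the QZ algorithm can then be applied. Generic perturbations of normal rank $r$ destroy all eigenvalues of a singular pencil, so the relevant quantity is

$$d(\varepsilon)=\max\{\text{size of the regular part of }P_0:\ \operatorname{nrank}P_0=r,\ \|P-P_0\|\le\varepsilon\}.$$

A reliable method should have two properties. The values it returns should be, all together, the eigenvalues of one pencil close to $P$. There should also be at least $d(\varepsilon)$ of them.

The staircase algorithm [22], as implemented in Guptri [6], has the first property but not the second. It can miss an eigenvalue when the noise is exponentially small in the size of the pencil; see [21, 8] and Example 6.1.

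Such failures were one motivation for the method of Hochstenbach, Mehl, and Plestenjak [13, 14]. They make the pencil regular by a random rank-completing perturbation, and tell the true eigenvalues from the new "random" ones by orthogonality relations of the eigenvectors. The sensitivity of a simple eigenvalue under this procedure is well understood [19, 18]. However, the eigenvalues are tested one at a time, and the accepted ones need not belong to a single nearby pencil; see Example 6.2.

Deciding whether $d(\varepsilon)\ge d$ is a matrix nearness problem, posed for rectangular pencils in [2]. Its two extreme cases are tractable. The case $d=1$ corresponds to the distance to uncontrollability [11], and the case $d=r$ is a total least squares problem [15]. For intermediate $d$ there is a singular value characterization [17], which holds under qualification conditions and leads to a nonconvex problem whose number of variables grows with $d$. We are not aware of a polynomial-time method whose loss of accuracy is bounded by a power independent of $d$.

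In this paper we give such a method. For $\|P\|\le1$ it returns a pencil $\widehat P$ of normal rank $r$, in generalized upper triangular form, that has at least $d(\varepsilon)$ eigenvalues and satisfies

$$\|\widehat P-P\|\le (p+n)^C\big(\varepsilon^{\theta}+\chi^{1/2}\big),\qquad 
\theta=\begin{cases}1/2,& r=\min(p,n),\\ 1/3,&\text{otherwise.}\end{cases}\tag{1.1}$$

Here $C$ is an absolute constant. We have $\chi=0$ if $p,n\le r+1$ or $r=1$. In all other cases

$$\chi=\int\min\Big\{1,\ \frac{\varepsilon}{\sigma_{r-1}(P(\zeta))}\Big\}\,d\zeta ,\tag{1.2}$$

an average over the Riemann sphere.

Note that (1.2) involves $\sigma_{r-1}$, whereas eigenvalues are the zeros of $\sigma_r$. The eigenvalues may thus be arbitrarily ill-conditioned, and Jordan blocks and singular blocks may be arbitrarily long. The pencil may also be arbitrarily close to pencils with still more eigenvalues. The result falls short of a complete solution in one respect: if there are several singular blocks on one side and, for instance, two long Jordan blocks for the same eigenvalue, then $\chi$ is not small.

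Our starting point is an observation from [13] and [14, Rem. 3.6]: for an exactly singular pencil, eigenvectors of the new eigenvalues created by a rank completion span the minimal reducing subspace. With noisy data, these eigenvectors can no longer be identified among those of the completed pencil. We therefore construct the random eigenvalues directly, from the solution of a convex problem, and construct as few of them as that problem permits. Their vectors may be nearly dependent. The key point is that the nearly dependent ones can be discarded, all in one step, with an error that does not accumulate.

Some ingredients are borrowed. Gaussian rounding of a semidefinite relaxation is standard; see, e.g., [20]. Lemma 4.3 rests on a Kac–Rice computation. The selection of vectors is a local maximum-volume search, as in strong rank-revealing factorizations [12].

Section 2 fixes notation and Section 3 describes two applications. The theory is developed in Section 4, and Section 5 contains the algorithm and the main theorem. Examples follow in Section 6. Section 7 treats approximate common divisors, and Section 8 concludes.

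## 2. Preliminaries

We write pencils in homogeneous form, $P(\zeta)=\alpha A-\beta B$, where $\zeta=(\alpha,\beta)$ is a unit vector and $\lambda=\beta/\alpha$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|P\|^2=\|A\|^2+\|B\|^2$. The orthogonal projector onto a subspace $\mathcal X$ is $\Pi_{\mathcal X}$.

The Riemann sphere carries the uniform probability measure $d\zeta$ and the chordal distance $\operatorname{dist}(\zeta,\zeta')=|\alpha\beta'-\beta\alpha'|\le|\lambda-\lambda'|$. A disc of radius $x\le1$ has measure $x^2$, so that

$$\int \frac{d\zeta}{\operatorname{dist}(\zeta,\zeta')}=2.\tag{2.1}$$

A *form* is a homogeneous polynomial $f(\alpha,\beta)$, and $f(\lambda)$ stands for $f(1,\lambda)$.

A $p\times n$ pencil $P_0$ of normal rank $r$ has $k=n-r$ right and $\ell=p-r$ left minimal indices. Denote their sums by $M(P_0)$ and $N(P_0)$. Then the regular part has size $r-M(P_0)-N(P_0)$; this is the number of eigenvalues, finite or infinite, counted with multiplicity. The pencil is unitarily equivalent to a generalized upper triangular form [22, 6]

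$$\begin{bmatrix}P_{\rm r}&\times&\times\\0&P_{\rm reg}&\times\\0&0&P_{\rm l}\end{bmatrix}.\tag{2.2}$$

Here $P_{\rm r}$ is $M\times(M+k)$, $P_{\rm l}$ is $(N+\ell)\times N$, both have full rank at every $\zeta$, and $P_{\rm reg}$ is regular. Conversely, in every pencil of this form $P_{\rm reg}$ is the regular part. A right *minimal basis* consists of $k$ null vectors of forms that are linearly independent at every $\zeta$ and whose degrees sum to $M$.

Throughout, we assume that $\|P\|\le1$, $0<\varepsilon\le1$, $r\ge1$, and that the set

$$\mathcal P_\varepsilon=\{P_0:\ \operatorname{nrank}P_0=r,\ \|P-P_0\|\le\varepsilon\}$$

is nonempty. Put $\nu=p+n$. We write $a\lesssim b$ if $a\le\nu^Cb$ for an absolute constant $C$, which may change from line to line. A matrix of norm $\lesssim b$ is denoted by $O(b)$. A statement holds *with high probability* if the constants can be chosen so that its probability is at least $0.99$. *Gaussian* means having independent standard complex normal entries.

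We need two standard estimates.

**Lemma 2.1.** *Let $\Gamma\in\mathbb C^{a,b}$ be Gaussian, where $a\ge b$, and let $\Gamma_0$ be fixed. Then*
$$\Pr\big(\sigma_b(\Gamma_0+\Gamma)\le x\big)\le b\,(bx^2)^{a-b+1}.$$

*Proof.* If $\sigma_b\le x$, some column is within $\sqrt b\,x$ of the span of the others. Condition on the others and project that column onto an $(a-b+1)$-dimensional subspace orthogonal to them. The projection has density at most $\pi^{-(a-b+1)}$, and it must lie in a ball of radius $\sqrt b\,x$. ∎

**Lemma 2.2.** *Let $f$ be a vector of forms of degree $t\le\nu$ without a common zero, and let $0<\rho\le1$. There are $\lesssim\rho^{-2}$ points $\zeta_j$ such that every $\zeta$ satisfies $\sin\angle(f(\zeta),f(\zeta_j))\le\rho$ for some $j$.*

*Proof.* The case $t=0$ is trivial. Otherwise the image of $f$ is a projective curve of degree at most $t$. By Wirtinger's theorem its area is at most an absolute constant times $t$. By Lelong's inequality, its area in a ball of radius $\rho/2$ centered on the curve is at least an absolute constant times $\rho^2$. See [3] for both facts. A maximal $\rho$-separated subset of the curve therefore has the required size. ∎

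## 3. Motivation and applications

### 3.1. Uncontrollable parts and zeros of control systems

The eigenvalues of $[A-\lambda I\ \ B]$ are the uncontrollable modes of $\dot x=Ax+Bu$. Extracting the regular part is thus the computation of the Kalman controllability decomposition. When noise has made a system controllable, one wants to remove as many states as the noise level justifies. For a single input we have $k=1$ and $\ell=0$, so that $\chi=0$. The same is true for the zeros of a system pencil of full normal row rank with one more input than outputs.

### 3.2. Approximate greatest common divisors

The $\varepsilon$-GCD problem asks for a perturbation of given polynomials, of norm at most $\varepsilon$, that creates a common divisor of the largest degree [5]. Global optimization has a cost that is exponential in this degree [16]. The certification in [9] requires a large gap between singular values of subresultant matrices. The semidefinite relaxation in [4] is proved to be exact only for sufficiently small noise and under a regularity condition.

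The common roots of the polynomials are the eigenvalues of a rectangular companion pencil. For this pencil $\sigma_{r-1}$ is never small, so (1.1) gives a guarantee with no gap or regularity assumption. We return to this in Section 7.

## 4. Random eigenvalues of a nearly singular pencil

In this section we assume $k\ge1$ and construct an approximate right reducing subspace. The left one is obtained in the same way from $P^\top$.

A rank completion imposes $k$ random linear constraints on the null vectors. We start with one constraint more. Let $\Gamma\in\mathbb C^{n,k+1}$ be Gaussian, put $V=\Gamma(\Gamma^*\Gamma)^{-1/2}$, and let $[V\ \ V_\perp]$ be unitary. The additional constraint will make $V^*$ well conditioned on the null spaces of a minimal basis at all $\zeta$ simultaneously.

Let $\mathcal S_t$ be the vector space of pairs $(h,x)$ of the following kind. The component $h$ is a vector of $k+1$ forms of degree $t$. The component $x(a,b)$ is a vector of $n$ forms of degree $t$ that depends in an alternating bilinear way on $a,b\in\mathbb C^{k+1}$. The two are linked by

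$$V^*x(a,b)=(h^\top a)\,b-(h^\top b)\,a.\tag{4.1}$$

At a point $\zeta$ we put $\|x\|^2=\sum_{i<j}\|x(e_i,e_j)\|^2$, and we define $\|Px\|$ likewise.

Let $K=\nu^{C_0}$, where $C_0$ is a sufficiently large absolute constant. A family $(h_\mu,x_\mu)\in\mathcal S_t$, $\mu=1,\dots,J$, not all zero, is called *admissible* if

$$\sum_\mu\big(\|x_\mu\|^2+\varepsilon^{-2}\|Px_\mu\|^2\big)\le K^2\sum_\mu\|h_\mu\|^2\qquad\text{at every }\zeta.\tag{4.2}$$

It is essential that (4.2) is a pointwise condition, since the norm of a polynomial null vector may vary exponentially over the sphere. We first show that every nearby pencil provides a solution.

**Lemma 4.1.** *Let $P_0\in\mathcal P_\varepsilon$ and $t=M(P_0)$. With high probability the following hold.*

1. *There is a nonzero $(h,x)\in\mathcal S_t$ with $\|x\|^2+\varepsilon^{-2}\|Px\|^2\le\frac12K^2\|h\|^2$ at every $\zeta$, and $\min_\zeta\|h\|\ge(\varepsilon/\nu)^{C\nu}\max_\zeta\|h\|$.*
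2. *If $k,r\ge2$, then $\varphi(\zeta)=\min\{1,\varepsilon/\sigma_{r-1}(P(\zeta)V_\perp)\}$ satisfies $\int\varphi\,d\zeta\lesssim\chi$.*

*Proof.* 1) If $t\ge1$, we first perturb the $t\times(t+k)$ block $P_{\rm r}$ of $P_0$ by a Gaussian pencil multiplied by $\varepsilon/(10\nu)$. With probability at least $0.9$, the perturbation has norm at most $\varepsilon$. By Lemma 2.1, at a fixed $\zeta$ the perturbed block has $\sigma_t\le8y$ with probability $\lesssim(y/\varepsilon)^4$. The sphere has a $y$-net of $\lesssim y^{-2}$ points, so a union bound succeeds for $y=\nu^{-C}\varepsilon^2$. We may therefore fix a perturbation after which

$$\|P-P_0\|\le2\varepsilon,\qquad \sigma_t(P_{\rm r}(\zeta))\gtrsim\varepsilon^2\quad\text{for all }\zeta .$$

Let $\Xi=[\xi_1\ \dots\ \xi_k]$ be a minimal basis of the perturbed block, embedded in $\mathbb C^n$, so that $P_0\Xi=0$. Let $f$ be the vector of $k\times k$ minors of $\Xi$. It has degree $t$ and no zero. In the coordinates of (2.2), its entries are, up to signs and one constant factor, the maximal minors of $P_{\rm r}$. Hence $\|f\|^2$ is proportional to $\det(P_{\rm r}P_{\rm r}^*)$, and

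$$\min_\zeta\|f\|\ge(\varepsilon/\nu)^{C\nu}\max_\zeta\|f\|.\tag{4.3}$$

Apply Lemma 2.2 to $f$, and let $Q_j$ be an orthonormal basis of the range of $\Xi(\zeta_j)$. The cosine of the angle between two vectors of minors is the product of the cosines of the principal angles. Thus every unit vector in the range of any $\Xi(\zeta)$ is within $\rho$ of the range of some $Q_j$.

The matrices $\Gamma^*Q_j$ are Gaussian of size $(k+1)\times k$. By Lemma 2.1, the probability that $\sigma_k(\Gamma^*Q_j)\le40\nu\rho$ for some $j$ is $\lesssim\rho^{-2}\rho^4$. Take $\rho=\nu^{-C}$. Then, with high probability, $\|\Gamma\|\le20\nu$ and $\sigma_k(V^*Q_j)\ge2\rho$ for all $j$. It follows that

$$\|V^*y\|\ge\tfrac12\rho\,\|y\|\qquad\text{for all }\zeta\text{ and all }y\in\operatorname{range}\Xi(\zeta).\tag{4.4}$$

Let $G=V^*\Xi$, and let $G_j$ be $G$ without its $j$th column. Define

$$h^\top a=\det[a\ \ G],\qquad x(a,b)=\sum_{j=1}^k(-1)^{j+1}\det[a\ \ b\ \ G_j]\;\xi_j .$$

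Both have degree $t$. Equation (4.1) is Cramer's relation among the $k+2$ vectors $a$, $b$, and the columns of $G$.

By (4.1), $\|V^*x\|^2=k\|h\|^2$, so (4.4) gives $\|x\|\lesssim\|h\|$. Since $P_0x=0$, we have $\|Px\|\le2\varepsilon\|x\|$. This proves the first inequality if $C_0$ is large enough. The second follows from (4.3), because (4.4) implies $(\rho/2)^k\|f\|\le\|h\|\le\|f\|$.

2) Fix $\zeta$. Split the right singular vectors of $P(\zeta)$ into the first $r-1$, collected in $Q'$, and the remaining $k+1$, collected in $Q''$. Then
$$\sigma_{r-1}(P(\zeta)V_\perp)\ge\sigma_{r-1}(P(\zeta))\,\sigma_{\min}(Q'^*V_\perp).$$
By the CS decomposition the last factor equals $\sigma_{\min}(V^*Q'')$, which lies between $\sigma_{\min}(\Gamma^*Q'')/\|\Gamma\|$ and $1$. Therefore

$$\varphi(\zeta)\le\min\Big\{1,\frac{\varepsilon}{\sigma_{r-1}(P(\zeta))}\Big\}\,\frac{\|\Gamma\|}{\sigma_{\min}(\Gamma^*Q'')}.$$

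Lemma 2.1 gives $\mathbb E\,\sigma_{\min}(\Gamma^*Q'')^{-1}\lesssim1$. Now integrate over $\zeta$, and apply Markov's inequality to the integral and to $\|\Gamma\|$. ∎

Condition (4.2) is not convex for a single pair, but it is convex for families. We count exact arithmetic operations. Gaussian sampling, singular value decompositions, and the roots of a univariate polynomial are regarded as available at polynomial cost.

**Lemma 4.2.** *There is a procedure, of cost polynomial in $\nu$ and $\log(1/\varepsilon)$, that for given $t\le r$ either returns an admissible family with $J\lesssim1$ or reports failure. It does not fail if a pair as in Lemma 4.1(1) exists.*

*Proof.* Choose coordinates in $\mathcal S_t$ that are orthonormal with respect to the coefficients of the forms. The dimension is $\lesssim1$. To a family with coordinate vectors $s_\mu$ we associate $Q=\sum_\mu s_\mu s_\mu^*$. Then (4.2) reads $\operatorname{tr}(Q\Phi_\zeta)\ge0$ for certain Hermitian matrices with $\|\Phi_\zeta\|\lesssim\varepsilon^{-2}$. It suffices to find, and factor, a point of the convex set

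$$\{Q:\ 0\preceq Q\preceq2I,\ \ \operatorname{tr}Q\ge\tfrac12,\ \ \operatorname{tr}(Q\Phi_\zeta)\ge0\text{ for all }\zeta\}.$$

A violated constraint of the last kind is a point where a real polynomial of degree at most $2t+2$ in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ is negative. As there are only two variables, such a point can be found or excluded at polynomial cost [1]. Thus we have a separation oracle.

Let $s$ be the normalized coordinate vector of the pair from Lemma 4.1. The coefficient norm of a vector of forms of degree $t$ is at most $2^{t/2}$ times its maximum on the sphere. Hence
$$s^*\Phi_\zeta s\ge\tfrac12K^2\|h(\zeta)\|^2\ge(\varepsilon/\nu)^{C\nu}\quad\text{for all }\zeta.$$
So the set contains the ball of radius $\rho$ around $ss^*+\rho I$, where $\rho=(\varepsilon/\nu)^{C'\nu}$. The ellipsoid method [10] then finds a point in polynomially many steps. If it has found none by then, we report failure. ∎

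From now on we fix an admissible family and put $H=[h_1\ \dots\ h_J]$. If $H$ vanishes at a point, then so do all $x_\mu$, by (4.2). Dividing by the corresponding linear form gives an admissible family of lower degree. We may therefore assume that $H(\zeta)\ne0$ for all $\zeta$.

Draw independent Gaussian vectors $g\in\mathbb C^J$ and $u\in\mathbb C^{k+1}$, and set

$$(h,x)=\sum_\mu g_\mu\,(h_\mu,x_\mu),\qquad q=u^\top Hg .$$

The zeros $\zeta_1,\dots,\zeta_t$ of $q$ will serve as the random eigenvalues. We give them the weights

$$\omega_i=\frac{\|H(\zeta_i)\|}{\|\nabla q(\zeta_i)\|}=\frac{\|H(\lambda_i)\|}{(1+|\lambda_i|^2)\,|q'(\lambda_i)|},$$

which are invariant under unitary changes of the variable $\zeta$. The next lemma controls these weights, however badly $H$ is scaled.

**Lemma 4.3.** *There is an event $\mathcal E$ of high probability on which $\|u\|,\|g\|\lesssim1$ and the zeros of $q$ are simple, and such that for every fixed measurable $\psi\ge0$*

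$$\mathbb E\Big[1_{\mathcal E}\sum_i\psi(\zeta_i)\,\omega_i^2\Big]\lesssim\int\psi\,d\zeta .$$

*Proof.* First let $q=f^\top g$, where $f\neq0$ is a fixed vector of forms. We claim that the zeros of $q$ at which $f\ne0$ are almost surely simple, and that the sum over these zeros satisfies

$$\mathbb E\sum_i\psi(\zeta_i)\frac{\|f(\lambda_i)\|^2}{(1+|\lambda_i|^2)^2\,|q'(\lambda_i)|^2}\le\int\psi\,d\zeta.\tag{4.5}$$

Assume that $f_1\not\equiv0$. Almost surely none of these zeros is infinite or a zero of $f_1$. They are then solutions of $R(\lambda)=g_1$, where $R=-\sum_{\mu\ge2}g_\mu f_\mu/f_1$, and at a solution $q'=-f_1R'$. Almost surely $g_1$ is not a critical value of $R$, which gives simplicity.

Substitute $g_1=R(\lambda)$ in the expectation over $g_1$. The Jacobian $|R'|^2$ cancels, and this expectation is at most

$$\int\psi\,\frac{\|f\|^2}{|f_1|^2}\,e^{-|R|^2}\,d\zeta .$$

At each point, $R$ is a centered complex normal variable of variance $\|f\|^2/|f_1|^2-1$. Hence $\mathbb E\,e^{-|R|^2}=|f_1|^2/\|f\|^2$, and (4.5) follows.

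We return to $q=u^\top Hg$. At a fixed $\zeta$, the events $\|Hg\|\le y\|H\|$ and $\|H^\top u\|\le y\|H\|$ are independent, and each has probability at most $\nu y^2$. Apply Lemma 2.2 to the entries of $H$. Suppose that $\|u\|,\|g\|\lesssim1$ and that both events occur somewhere with $y=\rho$. Then both occur at a point of the net with some $y\lesssim\rho$, which has probability $\lesssim\rho^{-2}\rho^4$. So, for $\rho=\nu^{-C}$, with high probability $\|u\|,\|g\|\lesssim1$ and

$$\max\big(\|Hg\|,\|H^\top u\|\big)\ge\rho\,\|H\|\qquad\text{at every }\zeta.$$

Up to a null set, this is the event $\mathcal E$. For the zeros at which $\|H^\top u\|\ge\rho\|H\|$, condition on $u$ and use (4.5) with $f=H^\top u$. For the other zeros, condition on $g$ and use it with $f=Hg$. The total is at most $2\rho^{-2}\int\psi\,d\zeta$. ∎

Let $U=[u_1\ \dots\ u_k]$ be an orthonormal basis of $u^\perp$, and define

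$$V_1=VU,\qquad \widetilde X=[x(u,u_1)\ \dots\ x(u,u_k)],\qquad X=\widetilde X/q .$$

By (4.1),

$$V^*\widetilde X=qU-u\,h^\top U,\qquad\text{and hence}\qquad V_1^*X=I_k.\tag{4.6}$$

The $n\times k$ matrix $V_1$ takes the role of the matrix $V$ in the rank-completing perturbation of [13].

Finally, we apply an independent, uniformly distributed unitary change of the variable $\zeta$. This replaces $(A,B)$ by a unitary combination and affects neither norms nor the sizes in (2.2). We keep the names $A$, $B$, $\lambda$.

**Proposition 4.4.** *Suppose that Lemma 4.1(2) holds. With high probability,*

$$X(\lambda)=X_\infty+\sum_{i=1}^t\frac{R_i}{\lambda-\lambda_i},$$

*where $|\lambda_i|\lesssim1$, $\omega_i\lesssim1$, and*

1. *$V_1^*X_\infty=I_k$ and $V_1^*R_i=0$;*
2. *$\|R_i\|\lesssim\omega_i$ and $\|(A-\lambda_iB)R_i\|\lesssim\varepsilon\,\omega_i$;*
3. *$\|X_\infty\|\lesssim1$, $\ BX_\infty=O(\varepsilon)$, and $AX_\infty=B\sum_iR_i+O(\varepsilon)$;*
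4. *each $R_i$ is within $O(\chi^{1/2})$ of a matrix of rank at most one.*

*Proof.* Lemma 4.3 with $\psi=1$ and Markov's inequality give $\omega_i\lesssim1$. The points $\lambda=0$ and $\lambda=\infty$ are each uniformly distributed and independent of $q$. So, with high probability, $1\lesssim|\lambda_i|\lesssim1$ for all $i$. At a fixed point,

$$\Pr\big(|q|\le y^2\|H\|\big)\le\Pr\big(\|h\|\le y\|H\|\big)+\Pr\big(|u^\top h|\le y\|h\|\big)\le(\nu+1)y^2.$$

Hence we may also assume that $|q|\gtrsim\|H\|$ at $0$ and at $\infty$. The expansion holds with $R_i=\widetilde X(\lambda_i)/q'(\lambda_i)$, and 1) follows from (4.6).

By (4.2) and the Cauchy–Schwarz inequality,

$$\|\widetilde X\|\lesssim\|H\|,\qquad\|P\widetilde X\|\lesssim\varepsilon\|H\|\qquad\text{at every }\zeta.$$

At $\zeta_i$ this gives 2). At $\infty$ it gives the first two claims of 3), and at $0$ it gives $AX(0)=O(\varepsilon)$. The last claim of 3) follows from

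$$AX(0)=AX_\infty-B\sum_iR_i-\sum_i\lambda_i^{-1}(A-\lambda_iB)R_i .$$

Statement 4) is trivial for $k=1$. In general, (4.6) shows that $V^*R_i$ has rank at most one. This settles the case $r=1$, where $V$ is unitary.

Now let $k,r\ge2$. The kernel of $V^*R_i$ has dimension at least $k-1$. For a unit vector $c$ in this kernel, $R_ic$ lies in the range of $V_\perp$, so 2) implies $\|R_ic\|\lesssim\omega_i\varphi(\zeta_i)$. Since $\varphi\le1$, we get $\sigma_2(R_i)^2\lesssim\omega_i^2\varphi(\zeta_i)$. Lemma 4.3 with $\psi=\varphi$, together with Lemma 4.1(2), shows that this is $\lesssim\chi$ for all $i$ with high probability. ∎

Let $c_i$ be a dominant right singular vector of $R_i$, and put $z_i=R_ic_i$. Then

$$R_i=z_ic_i^*+O(\chi^{1/2}),\qquad (A-\lambda_iB)z_i=O(\varepsilon\omega_i),\qquad V_1^*z_i=0.\tag{4.7}$$

The last two relations are an approximate version of those that characterize the random eigenvalues in [13].

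The span of $X_\infty$ and all $z_i$ need not be nearly reducing, because near dependencies among the $z_i$ amplify the residuals. Therefore we select a subset. Fix $0<\delta\le1$, start with $S=\emptyset$, and repeat the following moves as long as one is possible:

* add an index $j\notin S$ for which $z_j$ has distance more than $2\delta$ from $\operatorname{span}\{z_i:i\in S\}$;
* remove an index $j\in S$ for which $z_j$ has distance less than $\delta/2$ from $\operatorname{span}\{z_i:i\in S\setminus\{j\}\}$.

Let $Z=[z_i]_{i\in S}$. Each move at least doubles $\det(Z^*Z)^{1/2}/\delta^{|S|}$. This quantity starts at $1$ and, since $\|z_i\|\lesssim1$, never exceeds $(\nu^C/\delta)^t$. So the search ends after $\lesssim\log(2/\delta)$ moves.

**Theorem 4.5.** *Assume the conclusions of Proposition 4.4. For the final set $S$, let $s=|S|\le t$ and*
$$\mathcal X=\operatorname{range}[X_\infty\ \ Z],\qquad\mathcal Y=\operatorname{range}(BZ).$$
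*Then $\dim\mathcal X=s+k$ and $\dim\mathcal Y\le s$. Every unit vector in $\mathcal X$ has the form*

$$X_\infty a+Zb\qquad\text{with}\quad\|a\|\le1,\quad\|b\|\lesssim1/\delta,\tag{4.8}$$

*and*

$$\|(I-\Pi_{\mathcal Y})\,P\,\Pi_{\mathcal X}\|\lesssim\delta+\varepsilon/\delta+\chi^{1/2}.\tag{4.9}$$

*Proof.* No index can be removed, so $Z$ has full column rank and each row of $Z^+$ has norm at most $2/\delta$. If $y=X_\infty a+Zb$, then Proposition 4.4(1) gives $a=V_1^*y$, and so $b=Z^+(y-X_\infty a)$. This proves (4.8) and the claim on the dimensions.

The columns of $BZ$ lie in $\mathcal Y$, and by (4.7) those of $AZ$ are within $O(\varepsilon)$ of $\mathcal Y$. Moreover, $BX_\infty=O(\varepsilon)$ and

$$AX_\infty=\sum_{i=1}^tBz_ic_i^*+O(\varepsilon+\chi^{1/2}).$$

No index can be added, so every $Bz_i$ is within $2\delta$ of $\mathcal Y$. Consequently,

$$\|(I-\Pi_{\mathcal Y})PZ\|\lesssim\varepsilon,\qquad\|(I-\Pi_{\mathcal Y})PX_\infty\|\lesssim\delta+\varepsilon+\chi^{1/2}.$$

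Together with (4.8) this gives (4.9). ∎

The discarded vectors contribute only to the residual of $X_\infty$, and the orthogonality relations bound the coefficient of $X_\infty$ by one. This is why the error $\delta$ is not amplified.

If also $\ell\ge1$, we carry out the same construction for $P^\top$. We use independent Gaussian variables, but the same change of variable and the same $\delta$, and we mark the resulting objects with a prime. It remains to show that the two sides are compatible.

**Lemma 4.6.** *Assume the conclusions of Proposition 4.4 on both sides, and let $\mathcal L$ be the complex conjugate of $\mathcal X'$. Outside an event of probability $0.01$, we have $\|\Pi_{\mathcal L}P\,\Pi_{\mathcal X}\|\lesssim\varepsilon/\delta^2$.*

*Proof.* Condition on the left construction and apply Lemma 4.3 with $\psi(\zeta)=\sum_j1/\operatorname{dist}(\zeta,\zeta_j')$. By (2.1) and Markov's inequality, $\omega_i^2\lesssim|\lambda_i-\lambda_j'|$ for all $i,j$ with high probability. Interchanging the two sides gives the same bound for $\omega_j'^{\,2}$. Hence
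$$\omega_i\omega_j'\lesssim|\lambda_i-\lambda_j'|.$$

By Proposition 4.4(2),

$$(\lambda_j'-\lambda_i)\,z_j'^{\top}Bz_i=z_j'^{\top}(A-\lambda_iB)z_i-z_j'^{\top}(A-\lambda_j'B)z_i=O(\varepsilon\,\omega_i\omega_j').$$

Thus $Z'^\top BZ=O(\varepsilon)$. Put $T=[X_\infty\ \ Z]$ and $T'=[X'_\infty\ \ Z']$. Since $BX_\infty$ and $X_\infty'^{\top}B$ are $O(\varepsilon)$, we obtain $T'^\top BT=O(\varepsilon)$.

By (4.7) and its left counterpart, it follows that $T'^\top AZ$ and $Z'^\top AT$ are $O(\varepsilon)$. Finally,
$$X_\infty'^\top AX_\infty=X_\infty'^\top B\sum_iR_i+O(\varepsilon)=O(\varepsilon).$$
So $T'^\top AT=O(\varepsilon)$ as well. Now apply (4.8) on both sides. ∎

## 5. A method for extracting the regular part

Algorithm 1 collects the steps. A side without singular blocks is skipped, and its subspaces are taken to be $\{0\}$. A run is abandoned if a step cannot be completed within its operation bound.

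---

**Algorithm 1: Extracting a regular part of a noisy singular pencil.**

**Input:** $P$ with $\|P\|\le1$, normal rank $r$, noise level $\varepsilon$.
**Output:** A pencil $\widehat P$ and its form (2.2).

1. Draw $V$. Run the procedure of Lemma 4.2 for $t=0,1,\dots,r$ until it returns an admissible family. Remove common zeros.
2. Draw $u$ and $g$, and form $X=\widetilde X/q$.
3. Repeat steps 1 and 2 independently for $P^\top$.
4. Apply a random unitary change of variable. Compute the poles and residues of $X$ and $X'$.
5. With $\delta=\varepsilon^\theta$, select $S$ and $S'$, and form $\mathcal X,\mathcal Y,\mathcal X',\mathcal Y'$. Let $\mathcal L$ and $\mathcal M$ be the complex conjugates of $\mathcal X'$ and $\mathcal Y'$.
6. Put $E_{\rm r}=(I-\Pi_{\mathcal Y})P\,\Pi_{\mathcal X}$, $\ E_{\rm l}=\Pi_{\mathcal L}P(I-\Pi_{\mathcal M})$, and
$$P_1=P-(I-\Pi_{\mathcal L})E_{\rm r}-E_{\rm l}(I-\Pi_{\mathcal X})-\Pi_{\mathcal L}P\,\Pi_{\mathcal X}.$$
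7. Bring $P_1$ to block triangular form as in the proof below. Add a random perturbation of norm at most $\varepsilon$ to the diagonal blocks, and undo the change of variable.

---

The following theorem is our main result.

**Theorem 5.1.** *Let $P$ be a complex $p\times n$ pencil with $\|P\|\le1$, let $r\ge1$ and $0<\varepsilon\le1$, and assume that $\mathcal P_\varepsilon\neq\emptyset$. Let $\theta$ and $\chi$ be as in Section 1; in particular, $\chi=0$ if $p,n\le r+1$. In exact arithmetic, the cost of Algorithm 1 is polynomial in $p+n$ and $\log(1/\varepsilon)$. With probability at least $1/2$, it returns a pencil $\widehat P$ of normal rank $r$, together with its form (2.2), such that*

$$\|\widehat P-P\|\le(p+n)^C\big(\varepsilon^\theta+\chi^{1/2}\big)$$

*and*

$$M(\widehat P)\le M(P_0),\qquad N(\widehat P)\le N(P_0)\qquad\text{for every }P_0\in\mathcal P_\varepsilon .$$

*In particular, the regular part of $\widehat P$ has size at least $d(\varepsilon)$.*

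*Proof.* Apply Lemma 4.1 to a pencil in $\mathcal P_\varepsilon$ that minimizes $M$, and its left counterpart to one that minimizes $N$. The exceptional events of Lemma 4.1, Proposition 4.4, and Lemma 4.6, on both sides, have total probability less than $1/2$. We work outside them.

By Lemma 4.2 and Theorem 4.5, the numbers $s=|S|$ and $s'=|S'|$ satisfy $s\le M(P_0)$ and $s'\le N(P_0)$ for all $P_0\in\mathcal P_\varepsilon$. In particular, $s+s'\le r$.

By (4.9), $\|E_{\rm r}\|+\|E_{\rm l}\|\lesssim\delta+\varepsilon/\delta+\chi^{1/2}$. The term $\Pi_{\mathcal L}P\,\Pi_{\mathcal X}$ vanishes if $k\ell=0$, and is $O(\varepsilon/\delta^2)$ otherwise. With $\delta=\varepsilon^\theta$ we obtain $\|P_1-P\|\lesssim\varepsilon^\theta+\chi^{1/2}$.

The definition of $P_1$ gives

$$P_1\Pi_{\mathcal X}=(I-\Pi_{\mathcal L})\,\Pi_{\mathcal Y}P\,\Pi_{\mathcal X},\qquad\Pi_{\mathcal L}P_1=\Pi_{\mathcal L}P\,\Pi_{\mathcal M}(I-\Pi_{\mathcal X}).$$

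So both coefficients of $P_1$ map $\mathcal X$ into one subspace of $\mathcal L^\perp$ of dimension at most $s$. Since $\dim\mathcal L^\perp=r-s'\ge s$, we can enlarge it to a subspace $\widehat{\mathcal Y}\subseteq\mathcal L^\perp$ of dimension $s$. In the same way, the adjoint coefficients map $\mathcal L$ into a subspace $\widehat{\mathcal M}\subseteq\mathcal X^\perp$ of dimension $s'$.

Choose an orthonormal basis of $\mathbb C^n$ that starts with $\mathcal X$ and ends with $\widehat{\mathcal M}$, and one of $\mathbb C^p$ that starts with $\widehat{\mathcal Y}$ and ends with $\mathcal L$. In these bases $P_1$ is block upper triangular, with diagonal blocks of sizes

$$s\times(s+k),\qquad(r-s-s')\times(r-s-s'),\qquad(s'+\ell)\times s'.$$

After the perturbation in step 7, almost surely the middle block is regular, and each outer block is empty or has full rank at every $\zeta$. Thus $\widehat P$ has the form (2.2), with normal rank $r$, $M(\widehat P)=s$, and $N(\widehat P)=s'$.

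The cost is polynomial by Lemma 4.2 and the bound on the number of moves in the selection. ∎

The backward error of a run can be checked directly. By repeating the algorithm and keeping the largest regular part that meets the error bound $\eta$ of the theorem, we make the failure probability exponentially small. The returned size $\widehat d$ then satisfies

$$d(\varepsilon)\le\widehat d\le d(\eta).$$

It is therefore exact whenever $d$ is constant between the two levels.

**Remark 5.2.** In many cases the term $\chi^{1/2}$ is of order $\varepsilon^{1/2}$. If $\sigma_{r-1}(P(\zeta))\ge\gamma$ for all $\zeta$, then $\chi\le\varepsilon/\gamma$.

More generally, suppose that some $P_0\in\mathcal P_\varepsilon$ satisfies $\sigma_{r-1}(P_0(\zeta))\ge\gamma\operatorname{dist}(\zeta,\Lambda)$ for a set $\Lambda$ of at most $\nu$ points. Such a $\gamma>0$ exists whenever each eigenvalue of $P_0$ has at most one Jordan block of size larger than one. The integrand in (1.2) is at most $2\varepsilon/\sigma_{r-1}(P_0(\zeta))$, so (2.1) gives $\chi\le4\nu\varepsilon/\gamma$.

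In contrast, two Jordan blocks of size $m\ge3$ for one eigenvalue contribute about $\varepsilon^{2/m}$ to (1.2).

For the application of Section 3.1 we obtain the following.

**Corollary 5.3.** *Let $A\in\mathbb C^{n,n}$ and $b\in\mathbb C^n$ with $\|[A\ \ b]\|\le1$, and let $0<\varepsilon\le1$. At polynomial cost in exact arithmetic and with probability at least $1/2$, one can compute a pair $(\widehat A,\widehat b)$ within $(2n)^C\sqrt\varepsilon$ of $(A,b)$ whose controllable subspace has no larger dimension than that of any pair within distance $\varepsilon$.*

*Proof.* Apply Theorem 5.1 with $r=n$ to a scaled copy of $[A\ \ b]-\lambda[I\ \ 0]$. After scaling back we have a pencil $[A_1\ \ b_1]-\lambda[E\ \ e]$ at distance $\eta\lesssim\sqrt\varepsilon$. If $\eta>1/2$, take $(\widehat A,\widehat b)=(A,0)$. Otherwise multiply from the right by the inverse of $\left[\begin{smallmatrix}E&e\\0&1\end{smallmatrix}\right]$. This restores the second coefficient to $[I\ \ 0]$, changes the first by $O(\eta)$, and preserves the regular part. ∎

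## 6. Examples

The following two examples show what the guarantee adds to existing methods. In both we have $\chi=0$. The scaling to $\|P\|\le1$ changes only polynomial factors and is omitted.

**Example 6.1.** This is an instance of the phenomenon discussed in [21, 8]. Let $A\in\mathbb C^{m+1,m+1}$ be given by $Ae_j=e_{j+1}$ for $j<m$, $Ae_m=0$, and $Ae_{m+1}=2e_{m+1}$. Let $b=e_1+\varepsilon e_{m+1}$ with $\varepsilon=2^{-m}$. The pencil $[A-\lambda I\ \ b]$ is within $\varepsilon$ of a pencil with the eigenvalue $2$.

We have $A^jb=e_{j+1}+2^{j-m}e_{m+1}$ for $j<m$, and $A^mb=e_{m+1}$. The distance of $A^jb$ from the span of its predecessors lies in $[1,\sqrt5/2]$ for $j<m$, and is at least $\sqrt3/2$ for $j=m$. The pivots of the controllability staircase form are $\|b\|$ and the ratios of consecutive distances, so all exceed $3/4$.

Hence this staircase reduction finds no eigenvalue for any tolerance below $3/4$. A successful run of Algorithm 1 returns at least one, with backward error at most $(2m)^C2^{-m/2}$.

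**Example 6.2.** Let $J$ be the nilpotent Jordan block of size $m$, and let $P$ be $\operatorname{diag}([-\lambda\ \ 1],\,J-\lambda I)$ with a zero row appended. It has normal rank $m+1$ and $m$ eigenvalues. A pencil of this size and normal rank with $m+1$ eigenvalues has a constant right null vector, and so has distance at least $1$ from $P$.

The rank-completed pencil $P+\tau(a-\lambda b)uv^*$ has the random eigenvalue $\mu=-\bar v_1/\bar v_2$, whose right eigenvector is orthogonal to $v$. For a random unit vector $v$ we have $|\mu|<1/2$ with probability $1/5$. Let $y$ be a corresponding unit left eigenvector, and let $w=(0,0,1,\mu,\dots,\mu^{m-1})^\top$. Multiplying the left eigenvector equation by $w$ gives

$$|u^*y|\le\frac{|\mu|^m}{|\tau|\,|a-\mu b|\,|v^*w|}.$$

Thus, with probability bounded away from zero, this fake eigenvalue satisfies both orthogonality relations of a true one up to an exponentially small error. In contrast, a successful run of Algorithm 1 returns exactly $m$ eigenvalues for all data within $\varepsilon\le(2m)^{-C}$ of $P$.

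## 7. Approximate greatest common divisors

We now take up Section 3.2. Let $f=(f_1,\dots,f_j)^\top$ be a vector of complex forms of degree $m$, with $j,m\ge2$, normalized so that its coefficients have Euclidean norm one. For $0<\varepsilon<1$, let $d_f(\varepsilon)$ be the largest degree of $\gcd(\widetilde f)$ over all $\widetilde f$ with $\|\widetilde f-f\|\le\varepsilon$. Working with forms means that common roots at infinity are counted.

**Theorem 7.1.** *In exact arithmetic, at a cost polynomial in $j$, $m$, and $\log(1/\varepsilon)$, and with probability at least $1/2$, one can compute a nonzero vector $\widehat f$ of forms of degree $m$ such that*

$$\deg\gcd(\widehat f)\ge d_f(\varepsilon)\qquad\text{and}\qquad\|\widehat f-f\|\le(j+m)^C\sqrt\varepsilon .$$

*Proof.* The passage between forms and pencils follows [23, 7]; we include the argument. Let

$$L=\alpha[0\ \ I_{m-1}]-\beta[I_{m-1}\ \ 0],\qquad\pi=(\alpha^{m-1},\alpha^{m-2}\beta,\dots,\beta^{m-1})^\top,$$

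so that $L\pi=0$. To a form $\sum_ic_i\alpha^{m-i}\beta^i$ we associate the row $\alpha(c_0,\dots,c_{m-1})+\beta(0,\dots,0,c_m)$. This defines an isometry $f\mapsto F$ with $F\pi=f$. Put $P=\left[\begin{smallmatrix}L\\F\end{smallmatrix}\right]$.

Consider any pencil $\left[\begin{smallmatrix}\widehat L\\ \widehat F\end{smallmatrix}\right]$ of this size and of normal rank $m$ in which $\widehat L$ has full row rank everywhere. Then $\widehat L$ is strictly equivalent to $L$, so a nonzero null vector $\widehat\pi$ of degree $m-1$ has no zeros. Near any point, complete $\widehat\pi$ to an invertible matrix. This shows that the pencil is locally equivalent to $\operatorname{diag}(I_{m-1},\widehat F\widehat\pi)$. Its regular part therefore has size $\deg\gcd(\widehat F\widehat\pi)$. In particular, $P$ is within $\varepsilon$ of a pencil of normal rank $m$ with $d_f(\varepsilon)$ eigenvalues.

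The matrix $LL^*$ is tridiagonal Toeplitz, with unit diagonal and off-diagonal entries of modulus at most $1/2$. Hence

$$\sigma_{m-1}(P(\zeta))\ge\sigma_{m-1}(L(\zeta))\ge\big(1-\cos(180^\circ/m)\big)^{1/2}\ge1/m .$$

Apply Theorem 5.1 to a scaled copy of $P$ with $r=m$. Then $\theta=1/2$ and $\chi\lesssim\varepsilon$. We obtain a pencil $\left[\begin{smallmatrix}\widehat L\\ \widehat F\end{smallmatrix}\right]$ of normal rank $m$, at distance $\eta\lesssim\sqrt\varepsilon$ from $P$, with at least $d_f(\varepsilon)$ eigenvalues. If $\eta>1/(4m)$, the claim holds with $\widehat f=(\alpha^m,0,\dots,0)^\top$. Otherwise $\widehat L$ has full row rank everywhere.

The map $y\mapsto Ly$, from vectors of degree $m-1$ to vectors of degree $m$, acts on coefficients by
$$(Ly)_{i,a}=y_{i+1,a}-y_{i,a-1},\qquad y_{i,-1}=y_{i,m}=0.$$
These equations decouple along diagonals and are solved by summation. So the map has a right inverse of operator norm at most $m$, and $y\mapsto\widehat Ly$ has one of norm at most $2m$.

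Subtracting from $\pi$ the resulting solution of $\widehat Ly=\widehat L\pi$, we find a null vector $\widehat\pi$ of $\widehat L$ with $\|\widehat\pi-\pi\|\le2m\eta\|\pi\|$ in the coefficient norm. It is nonzero, and $\widehat f=\widehat F\widehat\pi$ has the required properties. ∎

## 8. Conclusions

The random eigenvalues of a rank completion, which are normally discarded, determine how much of a pencil must be deflated. Constructing them from a convex problem gives a regular part at least as large as that of any pencil of the same normal rank within the noise level. With at most one singular block on each side, the backward error is bounded by a fixed power of the noise times a polynomial in the size, with no assumption on conditioning. The same holds for single-input Kalman decompositions and for approximate common divisors.

We have not removed the term $\chi^{1/2}$ for general pencils, and we do not claim that the exponents $1/2$ and $1/3$ are optimal. The theorem concerns the number of eigenvalues and the backward error, not the Jordan structure. The analysis is in exact arithmetic, and the convex problem makes Algorithm 1 far more expensive than the QZ algorithm. A fast solver for (4.2) would be the main step toward a practical method.
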